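# The Limits of Being Simple: Hard Instances for Randomized Greedy in Shared-Route Planning Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared-route planning query assigns groups of ride requests to vehicles so as to maximize the platform's revenue. A simple solution visits the vehicles in random order and gives each one its most profitable remaining group. Zeng, Tong, Song and Chen (PVLDB 2020) state that this algorithm has expected approximation ratio $1/(2-0.5/C)$ for vehicles of capacity $C$, which is $4/7\approx0.571$ when $C=2$. In this paper, we show that the ratio is below $0.568$ for every $C\ge2$, so the stated guarantee is false for $C=2$. For every $C\ge3$, we show that the ratio is at most $5/9$. Hence the value $6/11$ stated for $C=3$, which we neither prove nor refute, cannot be raised by more than $1/99$. In our instances, the road network is a tree, each fare equals the trip length, and all requests have the same release time and the same allowed delay. Our idea is to use very short trips as flags that reveal which vehicles have already been visited. Both bounds also improve the upper bound of $19/33\approx0.576$ of Buchbinder, Feldman, Filmus and Garg for random-order greedy under a partition matroid, using weighted coverage by sets of size at most two and three, respectively.

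## 1. INTRODUCTION

A ridesharing platform must decide which passengers travel together and in which vehicle. Zeng *et al.* [13] formalize this task as the *shared-route planning query* (SRPQ) and propose a greedy solution, in which each vehicle in turn takes the most profitable group of requests that it can still serve. Any order of the vehicles earns at least half of the optimal revenue. Their final algorithm, GAS-O2, uses a random order, and Theorem 3 of [13] states that this raises the expected ratio to $1/(2-0.5/C)$.

It is natural to ask how much a random order can really gain when vehicles have only a few seats. Existing upper bounds have two limitations in this respect.

**Limitation 1.** *They leave the stated guarantee untested for shared rides.* For $C=1$, the triangular graph from online matching [9, 8] limits the ratio to $1-1/e$, which is already below the formula's value of $2/3$. However, nothing is shared when $C=1$, and [13] evaluates its formula at $C=2,3,4$. For general set systems, the best published upper bound we know is $19/33$ [3]. It exceeds all three of these values.

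**Limitation 2.** *They ignore the road network.* The examples of [3] list the options of each player freely. In SRPQ, the feasible groups must arise from travel times and deadlines, and a vehicle may combine parts of different routes.

In this paper, we construct SRPQ instances that address both limitations. Our *main idea* is to give many vehicles a valuable request and a nearly worthless *flag* with the same origin. When such a vehicle is visited, it serves its own flag on the way to somebody else's valuable request. A flag that is still present therefore marks a vehicle that is still waiting. Other vehicles prefer a valuable request with a flag to one without. As a result, they take requests away from the waiting vehicles and leave unserved the requests whose owners have already left.

Our main **contributions** are as follows (see also Table 1).

- We prove that the ratio of GAS-O2 is below $0.568$ for every capacity $C\ge2$. This disproves Theorem 3 of [13] for $C=2$.
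- We prove that the ratio is at most $5/9$ for every $C\ge3$.
- Both bounds hold on trees, with fares equal to trip lengths and with the deadline rule used in the experiments of [13]. Up to any additive $\varepsilon>0$, they hold for all but an exponentially small fraction of the vehicle orders.

These are worst-case results for large fleets. They do not affect the ratio $0.5$ in Theorem 2 of [13] or its experimental findings.

**Table 1: The guarantee stated in [13] and our upper bounds**

| Capacity $C$ | Stated guarantee | Our upper bound | Status of the guarantee |
|---|---|---|---|
| 2 | $4/7\approx0.5714$ | $<0.568$ | false (this paper) |
| 3 | $6/11\approx0.5455$ | $5/9\approx0.5556$ | not settled here |
| 4 to 13 | from $0.5333$ to $0.5098$ | $5/9$ | not settled here |
| $\ge14$ | $<0.5096$ | $5/9$ | true, by [3] |

Sec. 2 states the problem and our theorem. Sec. 3 constructs the instances, and Sec. 4 gives a framework for analyzing them. Sec. 5 derives the two bounds from this framework. Sec. 6 discusses related work, and Sec. 7 concludes.

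## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

We use the model of [13]. All our requests are released at time $0$, and travel times are shortest-path distances in a road network.

**Definition 1 (Feasible Group).** *A request has an origin, a destination, a deadline and a payment. A vehicle has an initial location and a capacity $C$. A group of at most $C$ requests is feasible for a vehicle if some route from its initial location picks up each request at its origin and then delivers it to its destination by its deadline.*

Every subset of a feasible group is feasible.

**Definition 2 (SRPQ Problem).** *Given a set of requests and vehicles $w_1,\dots,w_m$, assign pairwise disjoint feasible groups to the vehicles so that the total payment is maximized. We denote the maximum by $OPT$.*

In [13], each vehicle also follows the fastest feasible route for its group. This does not affect the revenue.

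We call a request *free* if it has not been assigned. GAS-O2 implements the following rule. Its index only accelerates line 2.

> **Algorithm 1: GAS-O2 [13]**
> 1. **foreach** vehicle $w$, in uniformly random order, **do**
> 2. &emsp; assign to $w$ a most profitable feasible group of free requests.

Let $ALG$ be its revenue. Its *approximation ratio* $\rho_C$ is the infimum of $\mathbb E[ALG]/OPT$ over instances with capacity $C$.

### 2.2 Main Result

Define
$$\Gamma_2=1-\frac{\ln 6}{1+\int_0^{5/6}\frac{e^s}{1-s}\,ds},\qquad \Gamma_3=\frac59 .$$
We verify in Sec. 5.1 that $\Gamma_2<0.568$.

**Theorem 1.** *Let $k\in\{2,3\}$, $C\ge k$ and $\varepsilon>0$. There is $\gamma>0$ such that, for every sufficiently large $m$, some SRPQ instance with $m$ vehicles of capacity $C$ and at most $2m$ requests has the following properties.*

1. *The road network is a tree. Each request is released at time $0$, pays its trip length, and has deadline equal to its trip length plus $5$.*
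2. *With probability at least $1-e^{-\gamma m}$, Algo. 1 earns at most $(\Gamma_k+\varepsilon)\,OPT$, however ties are broken.*

*Consequently, $\rho_C<0.568$ for $C\ge2$, and $\rho_C\le5/9$ for $C\ge3$.*

**Discussion.** The proof of Theorem 3 in [13] separates the vehicles that earn at least their revenue in the optimum from the others, which have share $X_2$. Its inequality (7) charges the latter a loss of $X_2\cdot ALG$. However, the underlying argument bounds their loss only by $ALG$, and this bound does not shrink with their share. Theorem 1 shows that the gap cannot be repaired for $C=2$.

Table 2 collects the notation used below.

**Table 2: Main notation**

| Notation | Description |
|---|---|
| $y_j,\ z_j,\ f_j$ | rank of $w_j$; threshold and flag bit of leg $j$ |
| $M_j,\ F_j,\ L_j$ | main request, flag, and set of all requests on leg $j$ |
| $x_j$ | turn of $w_j$ in the random order |
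| $\theta(y)$ | planned closing turn of a vehicle of rank $y$ |
| $u(t)$ | planned fraction of vehicles not closed at turn $t$ |

## 3. A FAMILY OF HARD INSTANCES

We describe the instances in Sec. 3.1 and the choices of Algo. 1 on them in Sec. 3.2.

### 3.1 Construction

**Basic Idea.** The road network consists of $m$ paths, called *legs*, joined at a hub. Each vehicle starts at the far end of its own leg. It can always serve the requests on that leg. Alternatively, it can cross the hub and serve one other leg, provided that it starts close enough to the hub.

**Construction Details.** The input is a list of $m\ge2$ *types* $(y_j,z_j,f_j)$. Here $y_j\in[0,1]$ is the *rank*, $z_j\in[0,1]$ is the *threshold*, and leg $j$ is *flagged* if $f_j=1$ and unflagged if $f_j=0$. We assume that the ranks are distinct and that $g=\min_{i\ne j}|y_i-z_j|$ is positive. Put $\beta=g/(5m^2)$.

Sort the flagged legs by decreasing threshold, and break ties by increasing rank. Let $k_j\in\{1,\dots,m\}$ be the position of flagged leg $j$ in this order. The instance is as follows.

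(1) Leg $j$ has length $3+y_j$, and $w_j$ starts at its far end. The *pickup point* $o_j$ lies on leg $j$ at distance $2-z_j$ from the hub.

(2) The *main request* $M_j$ starts at $o_j$ and travels away from the hub for length $1+\beta z_j$.

(3) If leg $j$ is flagged, the *flag* $F_j$ starts at $o_j$ and travels away from the hub for length $2\beta k_j<1$.

(4) Every request pays its length, and its deadline is its length plus $5$.

All destinations lie on their legs. Let $L_j$ be the set of requests on leg $j$. When leg $i$ is unflagged, we read $\{F_i\}$ as the empty set. For $j\ne i$, we say that $w_i$ *reaches* leg $j$ if $y_i<z_j$.

**Lemma 1.** *Apart from the capacity constraint, the feasible groups of $w_i$ are exactly the subsets of $L_i$ and the subsets of $\{F_i\}\cup L_j$ for the legs $j$ that $w_i$ reaches.*

*Proof.* The distance from $w_i$ to $o_i$ is $1+y_i+z_i\le3$, so it can serve $L_i$. For $j\ne i$, its distance to $o_j$ is
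$$5+y_i-z_j\ \ge\ 4. \tag{1}$$
Serving $F_i$ on the way adds $4\beta k_i<g$. Thus, if $y_i<z_j$, the vehicle can serve $F_i$, arrive at $o_j$ before time $5$, and deliver $L_j$ on time.

Conversely, every served request is picked up by time $5$. Suppose that $w_i$ serves a request $r$ on a leg $j\ne i$. By Eq. (1) and $g>0$, we have $y_i<z_j$, and $r$ is picked up during $[4,5]$. Distinct pickup points are at distance at least $2$, so $w_i$ serves no third leg.

It remains to exclude $M_i$, whose length we denote by $\ell\ge1$. If $M_i$ is delivered before $r$ is picked up, the detour delays that pickup to time at least $4+2\ell>5$. If it is delivered afterwards, it arrives at time at least $4+2+\ell$, which is after its deadline. □

In particular, no group has more than three requests. If no vehicle on a flagged leg reaches another flagged leg, then no group has more than two. From now on, we assume that $C$ is at least the size of every group in Lemma 1.

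Assigning each $M_j$ to $w_j$ is feasible. Moreover, the flags pay at most $2\beta m^2$ in total, and $2\beta m^2+\beta m<1$. Hence, if Algo. 1 serves $N$ main requests, then
$$OPT\ge m,\qquad ALG\le N+1. \tag{2}$$

### 3.2 The Choices of the Greedy Algorithm

A leg is *intact* if it is flagged and both of its requests are free.

**Lemma 2.** *When Algo. 1 visits $w_i$, the following hold.*

(a) *It takes $F_i$ if $F_i$ exists and is free.*

(b) *If it takes $F_j$ with $j\ne i$, then $M_j$ is not free afterwards.*

(c) *If it reaches an intact leg, it takes both requests of the reached intact leg with the largest $k_j$.*

(d) *Otherwise, consider the free main requests on its own leg and on the legs it reaches. If there is any, it takes one with the largest threshold.*

*Proof.* By Lemma 1, $F_i$ can be added to any feasible group, and $M_j$ can be added to any feasible group containing $F_j$. This gives (a) and (b).

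Besides $F_i$, the vehicle chooses between $M_i$ and the free part of one reached leg. An intact leg pays $1+\beta z_j+2\beta k_j$. This is at least $1+2\beta$, and these payments are ordered in the same way as the integers $k_j$. A main request alone pays $1+\beta z_j\in[1,1+\beta]$. A flag alone pays less than $1$. Comparing these payments gives (c) and (d). □

**Example 1.** *Consider four vehicles of types $(0.1,0.1,0)$, $(0.9,0.2,1)$, $(0.8,0.2,1)$ and $(0.95,0.95,0)$. Then $w_1$ reaches all other legs, and $w_2,w_3$ reach only leg 4. If $w_1$ is visited first, it takes $\{F_2,M_2\}$. If instead $w_2$ is visited first and $w_1$ second, then $w_2$ takes $\{F_2,M_4\}$, and $w_1$ switches to $\{F_3,M_3\}$. Nothing is left for $w_3$ or $w_4$. In both orders, $w_1$ takes the main request of a vehicle that is still waiting.*

## 4. A TWO-QUEUE FRAMEWORK

We generate the random order by giving each $w_i$ an independent uniform *turn* $x_i\in[0,1]$ and visiting the vehicles by increasing turn. The state *at turn $t$* is the state after all vehicles with $x_i<t$ have been visited. Turns are unrelated to travel times.

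### 4.1 Overview

**Main Idea.** We plan a *closing turn* for each vehicle, after which it should find no free main request. Two kinds of work are needed to keep this plan.

(1) A flagged leg should be emptied by the closing turn of its vehicle, unless that vehicle has already been visited. Lemma 2(c) provides this work.

(2) Every main request that is still free should be taken before the vehicles that reach it close. Lemma 2(d) provides this work.

In both cases, the payments make the vehicles act as servers of an earliest-deadline-first queue. The plan is therefore kept, up to a small delay, whenever the supply of vehicles covers the demand.

**Definition 3 (Blueprint).** *A blueprint consists of three parts.*

1. *A number $T\in(0,1]$ and a continuous, strictly decreasing function $u:[0,T]\to(0,1]$ with $u(0)=1$. We set $\theta(y)=u^{-1}(y)$ for $y>u(T)$, and $\theta(y)=\infty$ for $y\le u(T)$.*
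2. *A distribution of types $(y,z,f)$ in which $y$ is uniform on $[0,1]$. If $f=0$, then $z=y$. If $f=1$, then $\theta(y)<\infty$ and $z$ belongs to a fixed finite set $\{z^1<\dots<z^K\}\subset(0,1]$. We put $z^0=0$.*
3. *A measurable function $\sigma:[0,1]\to[0,1]$ such that $\theta(y)\le\sigma(y')$ for every possible flagged type $(y,z,1)$ and every $y'<z$.*

*The value of the blueprint is $\Gamma=\int_0^Tu(t)\,dt+(1-T)\,u(T)$.*

Thus $\sigma(y')$ is the turn by which a vehicle of rank $y'$ should have run out of intact legs. If $x$ is an independent uniform turn, then $\Gamma=\Pr[x<\theta(y)]$.

**Definition 4 (Validity).** *For $0<\tau<T$, a blueprint is $\tau$-valid if the following two conditions hold.*

**(V1)** *For every $b\in\{1,\dots,K\}$ and all $0\le s\le d\le1$,*
$$\Pr[f=1,\ z=z^b,\ s\le\theta(y)\le d,\ x>\theta(y)]\ \le\ (z^b-z^{b-1})(d-s).$$

**(V2)** *There is $c>0$ such that, for all $0\le s\le d\le T-\tau$,*
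$$\Pr[\sigma(y)<x<\theta(y),\ s<x<d+\tau]\ \ge\ c+\Pr[s\le\theta(z)\le d,\text{ and }(f=0\text{ or }x<\theta(y))].$$

**Example 2.** *Use no flags, and take $T=1$, $u(t)=e^{-t}$ and $\sigma=0$. The two probabilities in (V2) are $\int_s^{d+\tau}e^{-t}dt$ and $\int_s^de^{-t}dt$, so the blueprint is $\tau$-valid. Its value is $1-1/e$. This is the classical triangular instance [9].*

### 4.2 A Queue Lemma

The next lemma is a form of the standard busy-period argument for deadline scheduling (cf. [11]). Consider finitely many *jobs* with due turns in $[0,\infty]$. Each job is pending until the visit of some vehicle finishes it. Let $P(t)$ be the smallest due turn of a job pending at turn $t$, or $\infty$ if there is none. The function $P$ is nondecreasing.

**Lemma 3.** *Let $X$ be a set of vehicle turns and $Q$ a set of jobs. Suppose that, whenever $x\in X$ and $P(x)<x$, the vehicle visited at $x$ finishes a job in $Q$ with due turn $P(x)$. Let $\delta>0$ and $0\le d<\infty$, and suppose that for every $s\in[0,d]$,*
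$$|X\cap(s,d+\delta)|\ >\ \#\{\text{jobs in }Q\text{ due in }[s,d]\}.$$
*Then no job due at $d$ is pending at turn $d+\delta$.*

*Proof.* Otherwise, $P(t)\le d$ for all $t\le d+\delta$. Let $s$ be the supremum of the turns $t\in[0,d+\delta]$ with $P(t)\ge t$. Then $0\le s\le d$. For $x\in(s,d+\delta)$, we have $P(x)<x$, and monotonicity gives $P(x)\ge s$. Hence each element of $X\cap(s,d+\delta)$ finishes a different job in $Q$ due in $[s,d]$. This contradicts the hypothesis. □

### 4.3 From Blueprints to Instances

**Lemma 4.** *Fix a $\tau$-valid blueprint. Suppose that $C$ is at least the size of every group in Lemma 1, for every list of its types. Then there is $\gamma>0$ such that, for all large $m$, some instance from Sec. 3.1 satisfies*
$$ALG\le\big(\Gamma+3\tau+u(T-\tau)-u(T)\big)\,OPT$$
*with probability at least $1-e^{-\gamma m}$.*

*Proof.* Draw the $m$ types independently from the blueprint, and draw the turns independently of them. Almost surely, the assumptions of Sec. 3.1 hold and the turns are distinct. Write $\theta_j=\theta(y_j)$, and put $\delta=\min\{\tau,c/4\}$. Choose $\eta\in(0,\tau]$ such that $4\eta<c/2$ and $4\eta<\delta(z^b-z^{b-1})$ for every $b$.

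*Step 1: concentration.* We define the following sets.

- $X_b$ contains the turns of the vehicles with rank in $(z^{b-1},z^b)$.
- $Q_b$ contains the flagged legs $j$ with $z_j=z^b$ and $x_j>\theta_j$. Leg $j$ is due at $\theta_j$.
- $X$ contains the turns $x_i$ with $\sigma(y_i)+\delta\le x_i<\theta_i$.
- $Q$ contains the main requests $M_j$ with $f_j=0$ or $x_j<\theta_j+\delta$. Request $M_j$ is due at $\theta(z_j)$.

We use the Dvoretzky–Kiefer–Wolfowitz inequality [12]: the empirical distribution function of $m$ independent, identically distributed samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2m\eta^2}$. In each set above, every index contributes one independent sample, namely its turn or due turn, or $\infty$ if it is absent. Thus, in each set, the count in every subinterval of $[0,1]$ is within $2\eta m$ of its expectation, except with that probability.

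Call $w_i$ *late* if $\theta_i\le T-\tau$ and $x_i\ge\theta_i+\tau$. A vehicle that is not late satisfies $x_i<\theta_i$, or $\theta_i\le x_i<\theta_i+\tau$, or $T-\tau<\theta_i<\infty$. These events have total probability at most $\Gamma+\tau+u(T-\tau)-u(T)$. By the same inequality, except with probability $2e^{-2m\eta^2}$,
$$\#\{\text{vehicles that are not late}\}\le\big(\Gamma+2\tau+u(T-\tau)-u(T)\big)m. \tag{3}$$
For large $m$, all these estimates hold together with probability at least $1-e^{-\eta^2m}$. We assume them in Steps 2–4.

*Step 2: the flagged legs.* Fix $b$. Regard the flagged legs with threshold $z^b$ as jobs, due at $\theta_j$ and pending while intact. We apply Lemma 3 with $X_b$ and $Q_b$.

Suppose that $x_i\in X_b$ and $P(x_i)<x_i$. Let $j$ be the pending leg with the smallest due turn, that is, with the largest rank. If $j=i$, then $w_i$ finishes it by Lemma 2(a). Otherwise, $w_i$ reaches leg $j$ and reaches no flagged leg of smaller threshold. So $k_j$ is the largest among its reached intact legs, and $w_i$ finishes leg $j$ by Lemma 2(c). Since leg $j$ was intact, Lemma 2(a) gives $x_j\ge x_i>\theta_j$. Hence $j\in Q_b$.

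Let $0\le s\le d\le1-\delta$. The expected size of $X_b\cap(s,d+\delta)$ is $m(z^b-z^{b-1})(d+\delta-s)$. By (V1), this exceeds the expected number of jobs in $Q_b$ due in $[s,d]$ by more than $4\eta m$. Lemma 3 therefore gives:

> **(A)** No flagged leg $j$ is intact at a turn $t$ with $\theta_j+\delta\le t\le1$.

If $w_j$ has not yet been visited, Lemma 2(b) shows that its flagged leg can cease to be intact only by losing $M_j$. Thus we also have:

> **(B)** If leg $j$ is flagged and $x_j\ge\theta_j+\delta$, then $M_j$ is not free at turn $\theta_j+\delta$.

*Step 3: the main requests.* Regard all main requests as jobs, due at $\theta(z_j)$ and pending while free. We apply Lemma 3 with $X$ and $Q$.

Suppose that $x_i\in X$ and $P(x_i)<x_i$. Every flagged leg $j$ with $z_j>y_i$ satisfies
$$\theta_j+\delta\le\sigma(y_i)+\delta\le x_i. \tag{4}$$
By (A), $w_i$ reaches no intact leg. The largest threshold $z$ of a free main request satisfies $\theta(z)=P(x_i)<x_i<\theta(y_i)$, and hence $z>y_i$. By Lemma 2(d), $w_i$ takes a main request $M_j$ with $z_j=z$. If $M_j\notin Q$, then leg $j$ is flagged and $x_j\ge\theta_j+\delta$. In that case (B) and Eq. (4) would show that $M_j$ had already been taken. Hence $M_j\in Q$.

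The shifts by $\delta$ in the definitions of $X$ and $Q$ change each probability in (V2) by at most $\delta$. So, for $0\le s\le d\le T-\tau$, the expected size of $X\cap(s,d+\tau)$ exceeds the expected number of jobs in $Q$ due in $[s,d]$ by at least $(c-2\delta)m>4\eta m$. Lemma 3, with delay $\tau$, gives:

> **(C)** If $\theta(z_j)\le T-\tau$, then $M_j$ is not free at turn $\theta(z_j)+\tau$.

*Step 4: the late vehicles.* Let $w_i$ be late. Every leg $j$ that it reaches has $\theta(z_j)\le\theta_i$, so $M_j$ is gone by (C). Its own main request is gone by (B) if its leg is flagged, and by (C) otherwise, since then $z_i=y_i$. Thus a late vehicle serves no main request.

By Lemma 1, every other vehicle serves at most one. Eq. (2) and Eq. (3) now give the claimed inequality when $m\ge1/\tau$.

Finally, the failure probability is at most $e^{-\eta^2m}$ over the types and the turns together. By averaging, some fixed list of types has failure probability at most $e^{-\eta^2m}$ over the turns alone. We take $\gamma=\eta^2$. □

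## 5. OUR UPPER BOUNDS

We give a blueprint for capacity two in Sec. 5.1 and one for capacity three in Sec. 5.2. In both, $u$ is differentiable, and $\mu(t)=-u'(t)$ is the density of $\theta(y)$ on $[0,T)$. We complete the proof of Theorem 1 and list its consequences in Sec. 5.3.

### 5.1 Capacity Two

**Basic Idea.** With two seats, a vehicle cannot take its own flag, another flag and a main request together. We therefore separate the roles. A fraction $a$ of the vehicles never close and have no flags, and only they reach the flagged legs. Near turn $t$, only a fraction $1-t$ of the flagged legs that fall due need their work, because the other owners have already been visited. So these vehicles can keep up with flagged legs that fall due at rate $a/(1-t)$.

**Blueprint Details.** Let $T=5/6$ and
$$J(t)=1+\int_0^t\frac{e^s}{1-s}\,ds,\qquad a=\frac1{J(T)},\qquad u(t)=a+e^{-t}\big(1-aJ(t)\big).$$
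Then $u(0)=1$, $u(T)=a$, and $u>a$ on $[0,T)$. Differentiating gives
$$\mu(t)=\big(u(t)-a\big)+\frac a{1-t}. \tag{5}$$
A type with $y\le a$ is unflagged. A type with $y>a$ and $\theta(y)=t$ is flagged with probability $a/((1-t)\mu(t))$, and then $z=a$. Thus $K=1$ and $z^1=a$. We set $\sigma(y)=0$ for $y>a$, and $\sigma(y)=1$ otherwise.

**Lemma 5.** *This blueprint is $\tau$-valid for every $\tau\in(0,T)$. Its groups have size at most two, and its value is $\Gamma_2<0.568$.*

*Proof.* A vehicle on a flagged leg has rank above $a$, so it reaches no flagged leg. Hence all groups have size at most two.

On the event $f=1$, the closing turn has density $a/(1-t)$. Requiring also $x>\theta(y)$ multiplies this density by $1-t$. The result is $a=z^1-z^0$, which gives (V1).

For (V2), a vehicle with turn $t$ is counted on the left exactly when $a<y<u(t)$. So the left side is $\int_s^{d+\tau}(u-a)$. Flagged types have $\theta(z)=\infty$. By Eq. (5), the probability on the right is therefore $\int_s^d(u-a)$. Since $u$ decreases, we can take $c=\int_{T-\tau}^T(u-a)>0$.

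Integrating Eq. (5) gives $\int_0^T(u-a)=1-a-a\ln6$. Hence $\Gamma=1-a\ln6=\Gamma_2$. Finally, $e^{-r}\le1-r+r^2/2-r^3/6+r^4/24$ for $r\ge0$, so
$$J(T)=1+e\int_{1/6}^1\frac{e^{-r}}r\,dr\le1+e\Big(\ln6-\frac56+\frac{35}{144}-\frac{215}{3888}+\frac1{96}\Big)<4.145.$$
Since $\ln6>1.7917$, we obtain $\Gamma_2<1-1.7917/4.145<0.568$. □

### 5.2 Capacity Three

**Basic Idea.** With three seats, one vehicle can both remove its own flag and respond to another. We now let the vehicles that eventually close also empty flagged legs, as long as their turns come early. Main requests left behind by visited owners remain within reach of these vehicles, so they must be cleared later. Postponing this work lets vehicles close sooner.

**Blueprint Details.** Let $T=1$ and
$$u(t)=1-t+\frac29t^3,\qquad \mu(t)=1-\frac23t^2,\qquad v(t)=(1-t)\mu(t).$$
The function $v$ decreases strictly from $1$ to $0$, and
$$u(t)-v(t)=\frac23t^2-\frac49t^3\ \ge\ \frac29t^2. \tag{6}$$

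Given $\tau\in(0,1)$, fix an integer $K\ge42/\tau^3$, and put $z^b=b/K$. A type with $y\le2/9$ is unflagged. A type with $y>2/9$ is flagged. For such a type, draw $\zeta$ uniformly from $(0,v(\theta(y))]$ and set $z=\lceil K\zeta\rceil/K$. Finally, set
$$\sigma(y')=v^{-1}\big(\max\{y'-1/K,\,0\}\big).$$
This meets Definition 3, since $y'<z$ implies $v(\theta(y))\ge\zeta>y'-1/K$.

The clearing work is governed by the function $D(s)=\int_0^s\frac t{1-t}\,dt$. The next lemma says that enough vehicles are available for it.

**Lemma 6.** *For all $t\in[0,1]$, we have $\mu(t)\,D\big(v^{-1}(u(t))\big)\le u(t)-v(t)$.*

*Proof.* Put $q=t(1-t/6)^2\in[0,25/36]$. We prove three inequalities.

(i) $v(q)\le u(t)$. Expanding gives
$$u(t)-v(q)=\frac23t^2\Big[(1-t/6)^4(1-q)-\frac{4-3t}8\Big].$$
With $h=1-t\ge0$, the bracket multiplied by $6^6$ equals
$$(5+h)^4(11+15h+9h^2+h^3)-5832(1+3h)\ \ge\ 1043-2621h+14775h^2.$$
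Here we dropped the terms of degree at least three, which are nonnegative. The remaining quadratic has negative discriminant, so it is positive.

(ii) $D(q)\le t^2/2$. Both sides vanish at $t=0$. We have $q'=(1-t/6)(1-t/2)$ and
$$t(1-q)-qq'=\frac{t^4(8-t)}{432}\ge0.$$
Thus the derivative $qq'/(1-q)$ of $D(q)$ is at most $t$.

(iii) $\mu(t)t^2/2\le u(t)-v(t)$. The difference between the two sides is $t^2(3-8t+6t^2)/18$, and this quadratic also has negative discriminant.

By (i), $v^{-1}(u(t))\le q$. Since $D$ is increasing, (ii) and (iii) finish the proof. □

**Lemma 7.** *This blueprint is $\tau$-valid, and its value is $\Gamma_3=5/9$.*

*Proof.* The value is $\int_0^1u=1/2+1/18=5/9$.

On flagged types, the pair $(\theta(y),\zeta)$ has density $\mu(t)/v(t)=1/(1-t)$ on the region $0<\zeta\le v(t)$. Restricted to the event $x>\theta(y)$, this density becomes $1$. The event $z=z^b$ confines $\zeta$ to an interval of length $1/K$, so (V1) follows.

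For (V2), a vehicle with turn $t$ is counted on the left whenever $v(t)+1/K<y<u(t)$. Hence the left side is at least
$$\int_s^{d+\tau}(u-v)\ -\ \frac1K. \tag{7}$$

On the right, unflagged types do not contribute, because they have $\theta(z)=\infty$. Restricted to the event $x<\theta(y)$, the joint density above is $t/(1-t)$. So on this event $\zeta$ has density $D(v^{-1}(\zeta))$. The condition $s\le\theta(z)\le d$ implies $u(d)-1/K<\zeta\le u(s)$.

In this range $\zeta\ge1/9$. Since $v(t)\le1-t$, the density there is at most $D(8/9)<2$. Substituting $\zeta=u(t)$ and applying Lemma 6, the probability on the right is at most
$$\frac2K+\int_s^d\mu(t)D\big(v^{-1}(u(t))\big)\,dt\ \le\ \frac2K+\int_s^d(u-v). \tag{8}$$
By Eq. (6), the bound in Eq. (7) exceeds the bound in Eq. (8) by at least $2\tau^3/27-3/K>0$. This proves (V2). □

### 5.3 Proof of Theorem 1 and Extensions

*Proof of Theorem 1.* Use the blueprint of Sec. 5.1 for $k=2$ and that of Sec. 5.2 for $k=3$. In each case, $T$ and $u$ do not depend on $\tau$. By continuity, we can choose $\tau$ with $3\tau+u(T-\tau)-u(T)\le\varepsilon$. All groups have size at most $k\le C$, so Lemma 4 gives property 2. Property 1 holds by construction.

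Since $ALG\le OPT$ always, we have $\mathbb E[ALG]/OPT\le\Gamma_k+\varepsilon+e^{-\gamma m}$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives $\rho_C\le\Gamma_k$. □

The same instances give bounds in four further settings.

(1) *Restarts.* By a union bound, the best of $e^{o(m)}$ independent runs of GAS-O2 earns at most $(\Gamma_k+\varepsilon)OPT$ with probability $1-o(1)$.

(2) *Detour constraints.* In the routes that establish feasibility in Lemma 1, every passenger rides directly to the destination. So Theorem 1 remains true under any detour limit that permits direct rides.

(3) *Partition matroids.* Form one part per vehicle, consisting of its feasible groups, and value a selection by the total payment of its union. The random-order greedy algorithm of [3] then covers requests exactly as Algo. 1 does. Its ratio is therefore below $0.568$ for weighted coverage by sets of size at most two, and at most $5/9$ for sets of size at most three.

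(4) *Unweighted bipartite matching.* Join each vehicle to its own main request and to those of the legs it reaches. This graph has a perfect matching. By Lemma 2, a visited vehicle takes a free neighbor whenever one exists, and its choice depends only on earlier visits. Thus greedy matching in random arrival order has ratio at most $5/9$ when ties may be broken as a function of the past.

## 6. RELATED WORK

Our results concern *route planning in ridesharing* and *greedy algorithms in random order*.

**Route planning in ridesharing.** Grouping-based methods first enumerate the requests that can share a vehicle and then assign the groups [1, 14, 13]. Bei and Zhang [2] study travel cost minimization with two requests per vehicle. With revenue as the objective, SRPQ is a maximum coverage problem with group budgets [4]. The greedy ratio $1/2$ for such problems goes back to Fisher, Nemhauser and Wolsey [6]. For fixed $C$, LP rounding for separable assignment achieves $1-1/e$ [7]. Our bounds thus separate GAS-O2 from what is achievable in polynomial time, already for $C=2$.

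**Greedy algorithms in random order.** Korula, Mirrokni and Zadimoghaddam [10] proved a ratio of $0.5052$ for greedy in online submodular welfare maximization. The closest work to ours is by Buchbinder *et al.* [3]. For monotone submodular functions under a partition matroid, they prove a guarantee of $0.5096$ and an upper bound of $19/33$. Their guarantee applies to GAS-O2 at every capacity. Their simpler example, of ratio $7/12$, has three parts and sets of size up to four. It already lets greedy choices depend on the history and damage the optimal sets of later parts. We obtain this effect with many vehicles, groups of size two or three, and a tree metric.

For unweighted matching, greedy with a fixed priority order has ratio $1-1/e$ under random arrivals [9, 8]. Our nested thresholds extend the triangular graph used there. At the other extreme, Eden, Feige and Feldman [5] show that a random order can yield only $1/2+o(1)$ when the greedy choices are made with knowledge of the entire order. Their idea of spoiling the partners of later vertices also underlies our instances. Our flags reveal only the past, so the setting of extension (4) lies between these two.

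## 7. CONCLUSION

In this paper, we bound how much a random vehicle order can improve greedy shared-route planning. Using short trips as flags, we construct tree instances on which the ratio of GAS-O2 is below $0.568$ with two seats and at most $5/9$ with three or more. The first bound disproves the guarantee $4/7$ stated in [13], and the second leaves at most $1/99$ of room above its stated guarantee for three seats. Together with [3], we have $0.5096\le\rho_2<0.568$, and $0.5096\le\rho_C\le5/9$ for $C\ge3$. We do not determine these ratios exactly, nor whether the formula of [13] holds for $3\le C\le13$.
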